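# EXACT ORDERS OF CONVERGENCE OF PROJECTED STRUCTURED SECANT METHODS FOR CONSTRAINED NONLINEAR LEAST SQUARES WITH ONE DEGREE OF FREEDOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdavi-Amiri and Ansari proved local two-step Q-superlinear convergence of an exact penalty method with projected structured Hessian updates. We find the exact worst-case order of this method when the active constraints leave one degree of freedom. We assume a nondegenerate solution and Lipschitz second derivatives, and consider R-linearly convergent runs with bounded, uniformly positive Hessian approximations. The worst-case R-order is then $3^{1/3}\approx1.442$. It is attained on a $C^3$ problem by a run whose two-step Q-order is one. The best R-order that any rule for skipping updates can guarantee is the real root $\rho\approx1.544$ of $\rho^3-2\rho^2+2\rho-2=0$, and a simple rule guarantees it. On a polynomial problem, from an open set of starts, the structured method has order $\rho$ while its unstructured counterpart has order $(1+\sqrt5)/2$. The slow runs extend to any number of degrees of freedom and to every secant update.

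MSC(2020): Primary: 90C53; Secondary: 49M37, 65K05.

Keywords: Constrained nonlinear least squares, projected structured Hessian update, update criterion, order of convergence.

## 1. Introduction

Mahdavi-Amiri and Bartels [12] specialized the exact penalty method of Coleman and Conn [5] to constrained least squares. Mahdavi-Amiri and Ansari [11] combined this method with the structure principle of Dennis, Martínez and Tapia [7], and obtained a local two-step Q-superlinear rate for the DFP update. Bidabadi and Mahdavi-Amiri [1, 2] obtained the same rate for BFGS, PSB and the convex Broyden family. The method of [11] forms its secant pair from the whole step, so the pair is polluted by the component of the step normal to the constraints. A criterion of Nocedal and Overton [13] skips the update when that component is too large. We ask how much more than a two-step superlinear rate can be true of this scheme.

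Two kinds of limitation are known. Byrd [3] and Yuan [16] showed that projected Hessian methods need not be one-step superlinear; see also Byrd [4]. Their examples prescribe the projected Hessian, so they do not measure the effect of polluted secant pairs. Yuan [15] showed that the Q-order of variable metric methods can be arbitrarily close to one, and Liu, Li and Wen [10] recently attained the value one for BFGS. These examples are unconstrained, and they require exact line searches and at least two variables. We know of no published sharp order for a projected method that uses the whole step in its secant pair.

We study the case of one degree of freedom, which isolates the effect of the constraints. All secant updates then coincide, and without constraints the order would be at least the golden ratio. For nondegenerate problems with Lipschitz second derivatives (Assumptions 2.1) and regular runs (Definition 2.2), we prove the following.

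1. The method of [11] has R-order at least $3^{1/3}$, and this value is attained on a $C^3$ problem. On the same run, the two-step error ratio decays only polynomially along a subsequence. Hence the two-step superlinear rate of [11] cannot be raised to any two-step Q-order above one.
2. No rule for skipping updates can guarantee an R-order above $\rho=1.5436\ldots$. A rule that needs no additional evaluations guarantees $\rho$.
3. Using the least squares structure can lower the order. On a polynomial problem and an open set of starts, it lowers the order from the golden ratio to $\rho$.

Section 2 describes the iteration. Section 3 proves the two guaranteed orders. Sections 4 and 5 construct the matching examples, and Section 5 also extends the slow runs to more degrees of freedom. Section 6 concludes.

All norms are Euclidean. We write $a\lesssim b$ for $a=O(b)$, and $a\sim b$ for $a/b\to1$. When a single step is discussed, unmarked quantities belong to iteration $k$ and barred ones to iteration $k+1$.

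## 2. The Projected Structured Iteration

Once the active set at a feasible solution has been identified, the problem treated in [11] becomes
$$\min_x\ \phi(x)=\tfrac12F(x)^TF(x)\quad\text{s.t.}\quad c(x)=0,\tag{2.1}$$
where $F=(f_1,\dots,f_l)^T$ and $c:\mathbf R^n\to\mathbf R^{n-d}$. We call $d$ the number of *degrees of freedom*. The penalty parameter only rescales the gradient, the multipliers and the matrices by a common factor, so we set it to one.

Let $G$ and $A$ have columns $\nabla f_i$ and $\nabla c_j$, respectively. Let $[Y\ Z]$ be orthogonal, with the columns of $Z$ spanning the null space of $A^T$. Put
$$\lambda=(A^TA)^{-1}A^T\nabla\phi,\qquad Q=Z^TGG^TZ,\qquad S=\sum_if_i\nabla^2f_i-\sum_j\lambda_j\nabla^2c_j .$$
A star denotes evaluation at the solution $x^*$. We write $S_z^*=Z^{*T}S^*Z^*$ and $H^*=Q^*+S_z^*$.

**2.1. The Step.** Given $x$ and an approximation $B$ to $S_z^*$, the local step of [11] is
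$$H=Q+B,\quad h=-ZH^{-1}Z^T\nabla\phi,\quad v=-A(A^TA)^{-1}c(x+h),\quad \bar x=x+h+v.\tag{2.2}$$
Our examples have only equality constraints and have $\lambda^*=0$. Near their solutions, the tests in [11, Section 2.6] therefore always select this step.

**2.2. The Update.** With $\Delta=\bar x-x$, define
$$s=\bar Z^T\Delta,\quad q=\bar Y^T\Delta,\quad y=\bar Z^T\big[(\bar G-G)\bar F+A\lambda\big],\quad u=\bar Qs+y.\tag{2.3}$$
A *secant update* produces a matrix with $\bar Bs=y$, or equivalently $\bar Hs=u$. The structured DFP and BFGS updates are of this kind. For $d=1$, every secant update gives $\bar B=y/s$. A skipped update gives $\bar B=B$.

Fix $\eta,\nu>0$ and let $\eta_k=\eta/(k+1)^{1+\nu}$. The criterion used in [11] is the following.

**Rule N.** Update if and only if $\|q_k\|<\eta_k\|s_k\|$ and $u_k^Ts_k>0$.

We also consider a rule that accepts a pair only when an estimate of its error sets a new record. Tolerances tied to earlier accepted updates were used before by Gilbert [8].

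**Rule R.** Let $\delta_0=\eta$ and $\xi_k=\|q_k\|/\|s_k\|+\|\Delta_k\|$, with $\xi_k=\infty$ if $s_k=0$. Update if and only if $\xi_k<\delta_k$, and set $\delta_{k+1}=\min(\delta_k,\xi_k)$.

**2.3. Assumptions and Notation.**

**Assumptions 2.1.** *The $f_i$ and $c_j$ have Lipschitz second derivatives near a KKT point $x^*$ of (2.1). The matrix $A^*$ has full column rank, $H^*$ is positive definite, and $Y$ and $Z$ are Lipschitz near $x^*$.*

**Definition 2.2.** *Let $e_k=\|x_k-x^*\|$. A run is* regular *if $e_k\to0$ R-linearly and the $H_k$ lie in a compact set of positive definite matrices. Its* R-order *is $\liminf_k(\log(1/e_k))^{1/k}$.*

This is the R-order of Ortega and Rheinboldt [14]. A run that reaches $x^*$ has infinite order, so we assume $e_k>0$ throughout.

**Notation 2.3.** *Let $\gamma=\|c(x)\|$, $r=\gamma+e^2$ and $b=\|B-S_z^*\|$. Let $\rho=1.5436\ldots$ be the real root of $\rho^3-2\rho^2+2\rho-2$, and let $\beta=1/(\rho-1)=1.8392\ldots$.*

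The equation for $\rho$ gives $(\rho-1)(\rho^2-\rho+1)=1$. Multiplying that equation by $\rho+1$ gives $\rho^3(\rho-1)=2$. Thus
$$1+\beta=\rho\beta,\qquad \rho+\beta-1=\rho^2,\qquad 2\beta=\rho^3.\tag{2.4}$$

## 3. Guaranteed Orders of Convergence

In this section Assumptions 2.1 hold and $d=1$. The number of constraints is arbitrary.

**Lemma 3.1.** *If $H$ lies in a fixed compact subset of $(0,\infty)$ and $e$ is small, then*

(i) $e\lesssim\|\Delta\|\lesssim e$ *and* $\|q\|\lesssim r$,

(ii) $\bar e\lesssim be+r$ *and* $\bar\gamma\lesssim er$,

(iii) $y=S_z^*s+Z^{*T}S^*Y^*q+O(e^2)$.

*Proof.* Write $x-x^*=Z^*t+Y^*z$. Expanding $c$ at $x^*$ gives $\|z\|\lesssim r$. Since $Z^T\nabla\phi=Z^T(\nabla\phi-A\lambda^*)$, expanding the gradient of the Lagrangian gives
$$Z^T\nabla\phi=H^*t+O(r).\tag{3.1}$$
Hence $\|h\|\lesssim e$. From $A^Th=0$ we get $c(x+h)=c(x)+O(\|h\|^2)$. It follows that $\|v\|\lesssim r$ and $\|\Delta\|\lesssim e$, and also that $q=(\bar Y-Y)^Th+\bar Y^Tv=O(r)$. For small $e$, (3.1) and $\|z\|\lesssim r$ give
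$$e\lesssim|Z^T\nabla\phi|+\gamma\lesssim\|h\|+\|v\|.$$
Since $h\perp v$, this proves (i).

By (3.1), $\bar x-x^*=Z^*(1-H^*/H)t+O(r)$, and $|H-H^*|\lesssim b+e$. This bounds $\bar e$. From $c(x+h)+A^Tv=0$ we obtain
$$c(\bar x)=\int_0^1\big(A(x+h+\sigma v)-A(x)\big)^Tv\,d\sigma=O(er),$$
which completes (ii).

Finally, $\bar Z^T\bar A=0$ and $\lambda=\lambda^*+O(e)$, so
$$y=\bar Z^T\big[(\bar G-G)\bar F-(\bar A-A)\lambda\big]=\bar Z^TS^*\Delta+O(e^2).$$
Substituting $\Delta=\bar Zs+\bar Yq$ gives (iii). □

In particular, $\bar e\lesssim e$ and $\bar r\lesssim e^2$. Moreover,
$$\|q\|\lesssim|s|\quad\Longrightarrow\quad e\lesssim|s|\ \text{ and }\ |y/s-S_z^*|\lesssim\|q\|/|s|+e\lesssim r/e.\tag{3.2}$$
The next lemma shows that good starts produce regular runs.

**Lemma 3.2.** *If $e_0$, $b_0$ and $\eta$ are sufficiently small, then the runs under Rules N and R are regular.*

*Proof.* Let all three be at most $\delta$. While $H_k\in[H^*/2,2H^*]$ and $e_k$ is small, Lemma 3.1 holds with fixed constants. Both rules update only if $\|q_k\|\le\eta|s_k|$, and then $b_{k+1}\lesssim\eta+e_k$. Also $e_{k+1}\lesssim e_k$ and $e_{k+2}\lesssim(b_{k+1}+e_k)e_k$. For small $\delta$, induction gives $b_k+e_k=O(\delta)$, $H_k\in[H^*/2,2H^*]$ and $e_{k+2}\le e_k/2$ for all $k$. □

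**Lemma 3.3.** *Let $N_k>0$ tend to zero R-linearly, and let $N_{k+1}\lesssim N_k^p/\eta_k$ with $p>1$. Then $\liminf_k(\log(1/N_k))^{1/k}\ge p$.*

*Proof.* If $1<p'<p$, then $N_k^{p-p'}/\eta_k\to0$. Hence $N_{k+1}\le N_k^{p'}$ for all large $k$. □

**Theorem 3.4.** *Let Assumptions 2.1 hold with $d=1$. Every regular run under Rule N has R-order at least $3^{1/3}$ and satisfies $e_{k+3}\lesssim k^{1+\nu}e_k^2$.*

*Proof.* We first show that, for large $k$,
$$b_{k+1}e_k\lesssim r_k/\eta_k.\tag{3.3}$$
If $\|q_k\|<\eta_k|s_k|$, then (3.2) gives $u_k/s_k=H^*+O(\eta_k+e_k)>0$. The update is therefore made, and (3.3) follows from (3.2). Otherwise $e_k\lesssim\|\Delta_k\|\lesssim\|q_k\|/\eta_k\lesssim r_k/\eta_k$, and (3.3) holds because $b_{k+1}$ is bounded.

Put $p_k=b_ke_k$. By Lemma 3.1, and by (3.3) multiplied by $e_{k+1}/e_k\lesssim1$,
$$e_{k+1}\lesssim p_k+\gamma_k+e_k^2,\qquad p_{k+1}\lesssim\frac{\gamma_k+e_ke_{k+1}}{\eta_k},\qquad \gamma_{k+1}\lesssim e_k\gamma_k+e_k^3.\tag{3.4}$$
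Let $\alpha=3^{1/3}$ and $N_k=\max\{e_k,\,p_k^{1/\alpha},\,\gamma_k^{1/\alpha^2}\}$. This sequence tends to zero R-linearly. Since $\alpha<2<\alpha^2<1+\alpha$, the inequalities (3.4) give, in turn,
$$e_{k+1}\lesssim N_k^{\alpha},\qquad p_{k+1}\lesssim N_k^{\alpha^2}/\eta_k,\qquad\gamma_{k+1}\lesssim N_k^3=N_k^{\alpha^3}.$$
Thus $N_{k+1}\lesssim N_k^\alpha/\eta_k$, and Lemma 3.3 gives the R-order.

By (3.4) and $\gamma_{k+1}\lesssim e_k^2$, each of $p_{k+2}$, $\gamma_{k+2}$ and $e_{k+2}^2$ is $O(e_k^2/\eta_k)$. This gives the bound on $e_{k+3}$. □

**Theorem 3.5.** *Let Assumptions 2.1 hold with $d=1$. Every regular run under Rule R is two-step Q-superlinear and has R-order at least $\rho$.*

*Proof.* For large $k$, an accepted update gives $b_{k+1}\lesssim\xi_k=\delta_{k+1}$, by (3.2) and Lemma 3.1(i). A skipped update changes neither $b_k$ nor $\delta_k$. Hence $b_k\lesssim\delta_k$.

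Next,
$$\delta_{k+1}e_k\lesssim r_k.\tag{3.5}$$
Indeed, if $\|q_k\|\le|s_k|$, then $\delta_{k+1}\le\xi_k\lesssim r_k/e_k$. Otherwise $e_k\lesssim\|q_k\|\lesssim r_k$, and $\delta_{k+1}\le\eta$.

Lemma 3.1(ii) gives the two inequalities on the left below. Multiplying them by $\delta_{k+1}\le\delta_k$ and using (3.5) gives those on the right:
$$\begin{aligned}
e_{k+1}&\lesssim\delta_ke_k+r_k,&\qquad \delta_{k+1}e_{k+1}&\lesssim\delta_kr_k,\\
r_{k+1}&\lesssim e_kr_k+e_{k+1}^2,&\qquad \delta_{k+1}r_{k+1}&\lesssim r_k^2+(\delta_{k+1}e_{k+1})e_{k+1}.
\end{aligned}$$
Let $N_k=\max\{e_k,\ (\delta_ke_k)^{1/\rho},\ r_k^{1/\beta},\ (\delta_kr_k)^{1/\rho^2}\}$. Using (2.4), $\rho<\beta<2$ and $\rho^2<1+\rho$, we obtain
$$\begin{aligned}
e_{k+1}&\lesssim N_k^\rho,&\qquad \delta_{k+1}e_{k+1}&\lesssim N_k^{\rho^2},\\
r_{k+1}&\lesssim N_k^{1+\beta}+N_k^{2\rho}\lesssim N_k^{\rho\beta},&\qquad\delta_{k+1}r_{k+1}&\lesssim N_k^{2\beta}+N_k^{\rho^2+\rho}\lesssim N_k^{\rho^3}.
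\end{aligned}$$
So $N_{k+1}\lesssim N_k^\rho$, and Lemma 3.3 gives the R-order.

If $\delta_k\to0$, then $e_{k+2}\lesssim(\delta_{k+1}+e_k)e_k=o(e_k)$. Otherwise (3.5) gives $e_k\lesssim r_k\lesssim e_{k-1}^2$. In both cases the run is two-step Q-superlinear. □

## 4. A Run of Order $3^{1/3}$

The inequalities (3.4) suggest a cycle of three steps. A constraint violation pollutes $B$, the polluted $B$ delays the decrease of the error, and the curvature of the constraints turns that error into a new violation of cubic size. We realize this cycle on the twisted cubic. Let $x=(t,w,z)$ and
$$F=\big(t,\ 1+tz+g(t)\big)^T,\qquad c_1=w-t^2,\qquad c_2=z-tw.\tag{4.1}$$
Here $g\in C^3$ will vanish at $0$ together with its first three derivatives. The null space of $A^T$ is spanned by $D=(1,\,2t,\,w+2t^2)^T$, and we take $Z=D/\|D\|$. Assumptions 2.1 hold with $x^*=0$, $\lambda^*=0$, $S_z^*=0$ and $H^*=1$.

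**Lemma 4.1.** *Consider one step for (4.1), with $e$ small and $|B|\le1/2$. Suppose that $g(t)=g(\bar t)=0$, and that $a=g'(t)$ and $\bar a=g'(\bar t)$ satisfy $|a|,|\bar a|\le e^2$. Put $m=e^2+|w|$. Then, with absolute constants,*
$$\bar t=\frac{Bt-z-a}{1+B}+O(em),\qquad \bar z=O(em),\tag{4.2}$$
$$\bar c_1=O(e^2m),\qquad \bar c_2=-\zeta^3+\zeta c_1+O(em^2),\quad\text{where }\zeta=\bar t-t+O(em),\tag{4.3}$$
$$s=\bar t-t+O(em),\qquad y=-z+\bar a-a+O(em),\qquad\|q\|=|z|+O(m).\tag{4.4}$$

*Proof.* We have $\nabla\phi=(t,0,0)^T+(1+tz)(z+a,0,t)^T$ and $Z=(1+O(e^2),O(e),O(m))^T$. Hence $Q=1+O(e^2)$ and $Z^T\nabla\phi=t+z+a+O(em)$. It follows that $h=\zeta D$ with
$$\zeta=-\frac{t+z+a}{1+B}+O(em).$$
The vertical step is $O(e)$. It satisfies $D^Tv=0$ and $A^Tv=-c(x+h)$, that is,
$$v_1=-2tv_2-(w+2t^2)v_3,\quad v_2=2tv_1+\zeta^2-c_1,\quad v_3=wv_1+tv_2+2t\zeta^2-c_2 .$$
The second equation gives $v_2=O(m)$. Then the three equations give
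$$v_1=O(em),\qquad v_2=\zeta^2-c_1+O(e^2m),\qquad v_3=-z+O(em).$$
This proves (4.2) and the formula for $\zeta$ in (4.3). The constraints are quadratic, so the identities
$$\bar c_1=-2h_1v_1-v_1^2,\qquad\bar c_2=-h_1v_2-h_2v_1-v_1v_2$$
are exact. They give the rest of (4.3).

Now $\Delta=(\bar t-t,\ O(m),\ -z+O(em))^T$. Since $\bar w=\bar t^{\,2}+\bar c_1=O(e^2)$, we also have $\bar Z=(1+O(e^2),O(e),O(e^2))^T$. The formulas for $s$ and for $\|q\|=\|\Delta-\bar Zs\|$ follow.

The last two components of $A\lambda=\nabla\phi-ZZ^T\nabla\phi$ give $\lambda_2=O(e)$ and $\lambda_1=O(e^2)$. Therefore
$$\bar Z^TA\lambda=\bar Z^T(A-\bar A)\lambda=\bar Z^T(2\lambda_1\Delta_1+\lambda_2\Delta_2,\ \lambda_2\Delta_1,\ 0)^T=O(em),$$
where the subscripts denote components. Finally,
$$(\bar G-G)\bar F=(1+\bar t\bar z)(\bar z-z+\bar a-a,\ 0,\ \bar t-t)^T,$$
which gives the formula for $y$. □

We first construct the run and then interpolate $g$ by bump functions. Prescribing a trajectory and fitting a function to it is the approach of [15], and disjoint bumps are used for this purpose in [10].

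**Theorem 4.2.** *For all $\eta,\nu>0$ there is a $g\in C^3$ with the following property. Arbitrarily close to $(x^*,S_z^*)$ there are starts $(x_0,B_0)$ for (4.1) whose runs under Rule N are regular, accept every update, have R-order exactly $3^{1/3}$, and satisfy*
$$e_{k+2}/e_k\sim\eta_k^2/4\qquad(k\to\infty,\ k\equiv0\bmod 3).$$
*In particular, $\limsup_k e_{k+2}/e_k^{\,p}=\infty$ for every $p>1$.*

*Proof.* For now, start the iteration counter at $3j_0$, with $j_0$ large. Cycle $j$ consists of the steps $3j$, $3j+1$ and $3j+2$. Put $\theta=\theta_j=\eta_{3j}/2$. Within a cycle, the subscripts $0,1,2,3$ refer to iterations $3j,\dots,3j+3$. We maintain the hypothesis
$$0<\varepsilon:=|z_0|\le\theta^{30},\qquad t_0=z_0/\theta,\qquad|w_0|\le\varepsilon^{5/4},\qquad|B_0|\le\varepsilon^{1/4}.\tag{4.5}$$
For $j=j_0$, take any state satisfying (4.5).

We prescribe $g=0$ at all four points, $g'=0$ at $t_0$, $t_1$ and $t_3$, and $g'(t_2)=a$. The number $a$, with $|a|\le\varepsilon^{11/5}$, is chosen below. These values determine the three steps. The point $x_2$ does not depend on $a$, and $x_3$ depends on it continuously. All asymptotic statements refer to $j\to\infty$. They are uniform in $a$ and in the states satisfying (4.5), and we use $1/\theta\le\varepsilon^{-1/30}$ repeatedly.

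*First step.* Here $e\sim\varepsilon/\theta$ and $m=O(\varepsilon^{5/4})$, so $em=o(\varepsilon^{11/5})$. Also $B_0t_0=o(\varepsilon)$. Lemma 4.1 gives
$$t_1\sim-z_0,\qquad w_1=O(\varepsilon^2),\qquad z_1=o(\varepsilon^{11/5}),$$
together with $s\sim-z_0/\theta$, $y\sim-z_0$ and $\|q\|\sim\varepsilon$. Thus $\|q\|/|s|\sim\eta_{3j}/2$ and $y/s\sim\theta$. In this step and the next two, $u/s=\bar Q+y/s\to1$, so the curvature test is passed. The update is accepted, and $B_1\sim\theta$.

*Second step.* Here $e\sim\varepsilon$ and $m=O(\varepsilon^2)$. Lemma 4.1 gives
$$t_2\sim\theta t_1,\qquad c_1(x_2)=O(\varepsilon^4),\qquad z_2=O(\varepsilon^3),$$
together with $|s|\sim\varepsilon$, $y=O(\varepsilon^{11/5})$ and $\|q\|=O(\varepsilon^2)$. Since $\varepsilon=o(\eta_{3j+1})$, the update is accepted, and $B_2=O(\varepsilon^{6/5})$.

*Third step.* Put $T=t_2$, so that $|T|\sim\theta\varepsilon$. Here $e\sim|T|$, $m=O(T^2)$ and $a=o(T^2)$. Since $B_2T=O(\theta\varepsilon^{11/5})$, Lemma 4.1 gives
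$$t_3=-a+o(\varepsilon^{11/5}),\qquad w_3=t_3^2+O(T^4)=O(T^4).$$
It also gives $\zeta\sim-T$, and hence
$$z_3=c_2(x_3)+t_3w_3=-\zeta^3+O(|T|\varepsilon^4+|T|^5)\sim T^3 .$$
Moreover, $|s|\sim|T|$, $y=O(\varepsilon^{11/5})$ and $\|q\|=O(T^2)$. The update is accepted, and $B_3=O(\varepsilon^{6/5}/\theta)=O(\varepsilon)$.

*Choice of $a$.* Since $\theta_{j+1}\sim\theta$, the continuous function
$$a\longmapsto t_3-z_3/\theta_{j+1}=-a+o(\varepsilon^{11/5})$$
has opposite signs at $a=\pm\varepsilon^{11/5}$. Let $a_j$ be one of its zeros. With this choice, $\varepsilon':=|z_3|\sim(\theta\varepsilon)^3$ satisfies $0<\varepsilon'\le\theta_{j+1}^{30}$. Furthermore,
$$w_3=O\big((\varepsilon')^{4/3}\big)=o\big((\varepsilon')^{5/4}\big),\qquad B_3=O(\varepsilon)=o\big((\varepsilon')^{1/4}\big).$$
So (4.5) holds for cycle $j+1$, provided $j_0$ is large.

*Construction of $g$.* Write $\varepsilon_j$ and $T_j$ for the values in cycle $j$. Take $\chi\in C^\infty$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$, and set
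$$g(t)=\sum_{j\ge j_0}a_j\,(t-T_j)\,\chi\!\left(\frac{t-T_j}{T_j}\right).$$
Along the constructed sequence, $|t_{k+1}/t_k|<1/4$ when $j_0$ is large. The supports are therefore disjoint, and the $j$th contains no $t_k$ other than $T_j$. Hence $g$ and $g'$ take all the prescribed values.

The $i$th derivative of the $j$th term is $O(|a_j||T_j|^{1-i})=o(|T_j|^{3-i})$. Thus $g^{(i)}(t)=o(|t|^{3-i})$ as $t\to0$, for $0\le i\le3$. It follows that $g\in C^3$, and that $g$ and its first three derivatives vanish at $0$.

*The rates.* Let $L_j=\log(1/\varepsilon_j)$. Then $L_{j+1}-3L_j=3\log(1/\theta_j)+o(1)$, which is positive and $O(\log j)$. So $3^{-j}L_j$ has a finite positive limit. We have also shown that
$$e_{3j}\sim\varepsilon_j/\theta_j,\qquad e_{3j+1}\sim\varepsilon_j,\qquad e_{3j+2}\sim\theta_j\varepsilon_j .$$
Hence $\log(1/e_k)$ lies between two positive multiples of $3^{k/3}$, and $e_{3j+2}/e_{3j}\sim\theta_j^2$. Since $H_k$ stays close to $1$, the run is regular.

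Finally, restart at $(x_{3j},B_{3j})$, for any $j\ge j_0$, with the counter reset to zero. The tolerances only increase, so every update is still accepted and the same points are generated. These starts tend to $(x^*,S_z^*)$. The asserted rates are unchanged, since $\eta_{k+3j}\sim\eta_k$ for fixed $j$. □

**Remark 4.3.** The one-step failure found in [3, 16] also occurs for this scheme. Take $F=t+w$, $c=(w+z^2,\ z+w^2)^T$ and $B_0=S_z^*=0$. Then $y_k=0$, so $B_k=0$ for all $k$. The iteration maps
$$(t,0,\varepsilon)\mapsto(0,\varepsilon^2,0)\mapsto(-\varepsilon^2,0,\varepsilon^4).$$
For small $\varepsilon$, every second one-step error ratio tends to one.

## 5. A Bound for All Update Criteria

Let $x=(t,z)$ and consider the polynomial problem
$$F=\big(t-z,\ 1+tz+t^3/3\big)^T,\qquad c=(1+t)z.\tag{5.1}$$
We take $Z$ to be the unit vector in the direction $(1+t,-z)^T$. Assumptions 2.1 hold with $x^*=0$, $\lambda^*=0$, $S_z^*=0$ and $H^*=1$.

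For comparison, the *unstructured method* starts from the same $H_0$ and uses the steps $h$ and $v$ of (2.2). It replaces $u$ by
$$\hat u=\bar Z^T\big[\nabla\phi(\bar x)-\nabla\phi(x)+A\lambda\big],$$
and sets $\bar H=\hat u/s$ when Rule N accepts and $\bar H=H$ otherwise.

By Lemma 3.1(iii), the normal step pollutes $u$ through $Z^{*T}S^*Y^*$. The same expansion shows that it pollutes $\hat u$ through $Z^{*T}(G^*G^{*T}+S^*)Y^*$. Problem (5.1) is chosen so that the first coefficient is nonzero and the second is zero.

For $\delta>0$, define
$$\Omega=\{(t,z,B):\ 0<B<\delta,\ \ 0<t<2\delta B,\ \ 0<z<\delta t/2\}.$$
This set is open, and $(x^*,S_z^*)$ lies in its closure. In this section $a\simeq b$ means $a=(1+O(\delta))b$, uniformly on $\Omega$.

**Lemma 5.1.** *Let $\delta$ be small and $(t,z,B)\in\Omega$. Take one step for (5.1) with $H=Q+B$ or with $H=1+B$. Then*
$$\bar t\simeq Bt,\qquad\bar z\simeq tz,\qquad -s\simeq\|\Delta\|\simeq t,\qquad\|q\|\simeq z,\tag{5.2}$$
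$$y/s\simeq z/t+t,\qquad \hat u/s-1\simeq t.\tag{5.3}$$
*Moreover, $\bar z/\bar t\le3\delta z/t$, and $(\bar t,\bar z,\bar B)\in\Omega$ for every $\bar B$ in the convex hull of $B$, $y/s$ and $\hat u/s-1$.*

*Proof.* For $0<z<t$ small, we have
$$\nabla\phi=(t+t^2,\ z)^T+O(t^3),\qquad Z=(1+O(z^2),\ O(z))^T,\qquad Q=1+O(t).$$
For either choice of $H$, it follows that $h_1=-t/(1+B)+O(t^2)$ and $h_2=O(tz)$. Then $c(x+h)=c+h_1h_2\simeq z$, so $v_1=O(z^2)$ and $v_2\simeq-z$. Since $t<2\delta B$,
$$\bar t=\frac{Bt}{1+B}+O(t^2)\simeq Bt.$$
The constraint is quadratic, so
$$(1+\bar t)\bar z=h_1v_2+h_2v_1+v_1v_2\simeq tz.$$
Thus $\bar Z=(1+O(t^2z^2),\ O(tz))^T$, and the rest of (5.2) follows.

Next, $A=(z,1+t)^T$ gives $\lambda=O(z+t^3)$ and $\bar Z^TA=O(z)$. Hence $\bar Z^TA\lambda=O(\delta t^2)$, and
$$\begin{aligned}
y&=f_2(\bar x)\,\bar Z^T(\bar z-z+\bar t^{\,2}-t^2,\ \bar t-t)^T+O(\delta t^2)\simeq-(z+t^2),\\
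\hat u&=\bar Z^T\Delta+\bar Z^T(\bar t^{\,2}-t^2,\ 0)^T+O(\delta t^2)=s-(1+O(\delta))t^2 .
\end{aligned}$$
Dividing by $s\simeq-t$ gives (5.3).

By (5.2), $\bar z/\bar t\simeq(t/B)(z/t)$, which is at most $3\delta z/t$. Each of the numbers $B$, $y/s$ and $\hat u/s-1$ is less than $\delta$ and at least $(1-O(\delta))t$. Since $\bar t\le(1+O(\delta))\delta t$, each of them exceeds $\bar t/(2\delta)$. The same is then true of their convex combinations. □

**Theorem 5.2.** *Fix $\eta,\nu>0$, and let $\delta$ be sufficiently small. For problem (5.1) and every start in $\Omega$, the following hold.*

(i) *Suppose that each $B_{k+1}$ is chosen, in any manner, in the closed interval between $B_k$ and $y_k/s_k$. This includes every rule for skipping updates. Then the run is regular, and there is a constant $C$ such that $e_k\ge\exp(-C\rho^k)$ for all $k$.*

(ii) *Rules N and R accept every update, and the run has R-order exactly $\rho$.*

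(iii) *The unstructured method accepts every update and has R-order exactly $(1+\sqrt5)/2$.*

*Proof.* (i) By Lemma 5.1, the run stays in $\Omega$ and $t_{k+1}\le2\delta t_k$. It is therefore regular. Let $\kappa=\min\{1/2,\ B_0t_0/z_0\}$. The ratios $z_k/t_k$ decrease, and $y_k/s_k\ge z_k/(2t_k)$. Induction gives
$$B_{k+1}\ge\min\{B_k,\ y_k/s_k\}\ge\kappa z_k/t_k .$$
Put $V_k=t_k^\rho z_k^\beta B_k$. By (5.2) and (2.4),
$$V_{k+1}\ge\frac\kappa2(B_kt_k)^\rho(t_kz_k)^\beta\frac{z_k}{t_k}=\frac\kappa2\,t_k^{\rho+\beta-1}z_k^{\beta+1}B_k^\rho=\frac\kappa2V_k^\rho .$$
Hence $\log(1/V_k)\le C\rho^k$. Since $e_k\ge t_k\ge V_k$, this proves (i).

(ii) By Lemma 5.1,
$$\|q_k\|/|s_k|\le2z_k/t_k\le\delta(3\delta)^k.$$
For small $\delta$, this is less than $\eta_k$ for all $k$. Also $u_k/s_k$ is close to $1$. So Rule N accepts every update.

For Rule R, we have $\xi_k\simeq z_k/t_k+t_k$. Hence $\xi_0<\eta$ and $\xi_{k+1}=O(\delta)\xi_k$, so this rule also accepts every update. The two rules thus generate the same run. Its R-order is at least $\rho$ by Theorem 3.5, and at most $\rho$ by (i).

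(iii) Write $H_k=1+B_k$ for $k\ge1$. By Lemma 5.1 and the estimate in (ii), the run stays in $\Omega$ and accepts every update. Then $B_k\simeq t_{k-1}$, and so $t_{k+1}\simeq t_kt_{k-1}$. Thus $\log(1/t_k)$ tends to infinity and satisfies the Fibonacci recurrence up to a bounded term. Since $e_k\simeq t_k$, the R-order is $(1+\sqrt5)/2$. □

The slow runs are not confined to $d=1$.

**Corollary 5.3.** *For every $d\ge1$, the error sequences of Theorem 4.2 and of Theorem 5.2(ii) occur on problems with $d$ degrees of freedom satisfying Assumptions 2.1. So do those of Theorem 5.2(i) in which each update is either made in full or skipped. They occur from starts arbitrarily close to $(x^*,S_z^*)$, and for every secant update that keeps $H_k$ nonsingular, including structured DFP and BFGS.*

*Proof.* Append $d-1$ unconstrained variables, and append the same variables as residuals. Replace $Z$ by $\operatorname{diag}(Z,I)$. Start the new variables at zero, with initial matrix $\operatorname{diag}(B_0,0)$.

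Let $E$ be the first coordinate axis in $\mathbf R^d$. Suppose that the new variables are zero and that $B$ acts on $E$ as in the original run. The projected gradient lies in $E$, and $H$ maps $E$ onto itself. The step is therefore the original one, and $s$ and $y$ lie in $E$. Skipping, or imposing $\bar Bs=y$, makes $\bar B$ act on $E$ as in the original run. This completes the induction. For DFP and BFGS, the remaining block of $H_k$ stays equal to $I$. □

## 6. Conclusions

With one degree of freedom, under Assumptions 2.1 and for regular runs, the method of [11] has worst-case R-order exactly $3^{1/3}$. Its errors contract almost quadratically over three steps, while no Q-order above one is guaranteed over two. Changing the update criterion can raise the guaranteed R-order to $\rho\approx1.544$ and no further. Going beyond $\rho$ requires changing something else, such as the secant pair. For instance, Coleman and Conn [6] and Gilbert [9] form it along a tangential displacement, at the cost of additional derivative evaluations.

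The least squares structure changes the cross term through which the normal step pollutes the secant pair. For zero-residual problems the structured cross term vanishes, but Theorem 5.2 shows that on other problems the change can lower the order.

Two limits of these results remain. The example of order $3^{1/3}$ is $C^3$, and we have not decided whether analytic data can be equally slow. For $d\ge2$, Corollary 5.3 bounds the orders that can be guaranteed, but we do not claim that these bounds are sharp.
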